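# Sharp Bounds on the Expected Welfare of Empirical Success Rules: When Binary Outcomes Are the Worst Case

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Manski (1999) used Hoeffding's inequality to bound the expected welfare of the conditional success (CS) and unconditional success (US) rules, with two treatments and outcomes in the unit interval. This paper seeks the best bounds that the conditional mean outcomes can support. Suppose that the observations entering a comparison of treatments carry equal weight, and that the treatment effect is at least a universal constant times that weight. I show that the worst-case error probability is then the one for binary outcomes with the same means, counting ties as errors. The resulting finite-sample welfare bounds are sharp whenever the means lie strictly between zero and one.

The finding extends to weights in fixed integer proportions, with a design-dependent constant and some nondegeneracy conditions. For arbitrary weights, and effects at least a universal multiple of the largest weight, the binary bound holds after a shift of that size. The constants are not evaluated. The main tool is a theorem bounding tail probabilities of sums of independent bounded variables, whose means may all differ, by those of the corresponding Bernoulli sums, with no multiplicative factor.

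## 1. Introduction

A planner who assigns the treatment with the higher sample average will sometimes choose wrongly. Given the mean outcomes of two treatments and the design of an experiment, how much welfare can such errors cost?

Manski (1999) gave a finite-sample answer for outcomes in $[0,1]$. His Proposition bounds expected welfare under the CS rule, which compares treatments separately at each covariate value, and under the US rule, which makes one pooled comparison. It rests on Theorem 2 of Hoeffding (1963). He left open whether Hoeffding's Theorem 1, which uses the level of the mean, could improve it.

Later research has mainly concerned maximum regret. Manski (2004) and Manski and Tetenov (2016) bound it with Hoeffding's inequality, and Hirano and Porter (2009) develop an asymptotic theory. Schlag (2006) and Stoye (2009) obtain exact minimax-regret rules by randomly converting each outcome to zero or one. That conversion changes the rule, so it does not reveal how sample averages perform when outcomes are not binary.

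Probability theory offers several refinements of Hoeffding's inequality. Talagrand (1995) restores a missing factor. Bentkus (2004) bounds tail probabilities by a constant multiple of a binomial tail, and Pelekis, Ramon, and Wang (2015) develop related bounds from convex functions. These results leave a multiplicative gap. The recent exact inequalities of Fu et al. (2026) and Ling (2026) concern nonnegative variables without an upper bound. A sharp bound for treatment choice must eliminate the gap. It must also keep the means of the samples separate, because two samples with different means do not behave like one sample with their average mean. I know of no earlier inequality that does both.

This paper proves such an inequality for thresholds at least a constant distance above the mean, under the conditions stated in Section 3.1. In a balanced experiment with $n$ subjects per treatment, it covers all treatment effects of size at least $A/n$, where $A$ is universal. For large $n$ these include the effects of order $n^{-1/2}$ at which regret is greatest.

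Section 2 describes the planner's problem. Section 3 states the tail theorem, the Proposition on expected welfare, and two corollaries. Section 4 discusses what remains unresolved. The proofs are in an Appendix.

## 2. The Planner's Problem

### 2.1. The Objective and the Experiment

The setting is that of Manski (1999). There are two treatments, $t\in\{0,1\}$. Outcomes $y(t)$ lie in $[0,1]$, and the planner wants to maximize the population mean outcome. Covariates $x$ take finitely many values, with known probabilities $P(x)>0$. Write

$$\mu_{xt}=E[y(t)\mid x],\qquad M_x=\max_t\mu_{xt},\qquad \delta_x=|\mu_{x1}-\mu_{x0}|.$$

Define $M$ and $\delta$ in the same way from the unconditional means $E[y(t)]$.

The sampling process $Q$ draws independent random samples of fixed sizes $N_{xt}\ge1$. Let $\bar y_{xt}$ be the sample averages and let $\bar y_t=\sum_xP(x)\bar y_{xt}$. The CS rule maximizes $\bar y_{xt}$ at each $x$, and the US rule maximizes $\bar y_t$. Ties go to treatment 1.

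### 2.2. Expected Welfare Under the Two Rules

Let $p_x$ be the probability that the CS rule selects the inferior treatment at $x$. Let $p$ be the corresponding probability for the US rule. Expected welfare is

$$W(P,Q,\mathrm{CS})=\sum_xP(x)(M_x-\delta_xp_x),\qquad W(P,Q,\mathrm{US})=M-\delta p. \tag{1}$$

Losses are understood to be zero when the treatment effect is zero. Manski's Proposition follows from the inequalities

$$p_x\le\exp\left[\frac{-2\delta_x^2}{N_{x1}^{-1}+N_{x0}^{-1}}\right],\qquad p\le\exp\left[\frac{-2\delta^2}{\sum_xP(x)^2(N_{x1}^{-1}+N_{x0}^{-1})}\right]. \tag{2}$$

Let $D_x$ be the sample average of the inferior treatment at $x$ minus that of the superior one. Define $D$ likewise from $\bar y_0$ and $\bar y_1$. Let $e_x(r)$ and $e(r)$ be the probabilities that $D_x\ge-r$ and $D\ge-r$ *when outcomes are binary with means $\mu_{xt}$*. These are finite sums of products of binomial probabilities. Hoeffding's inequality applies to binary outcomes, so $e_x(0)$ and $e(0)$ never exceed the right sides of (2).

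Finally, let

$$w_x=\max_t N_{xt}^{-1},\qquad w=\max_{x,t}P(x)/N_{xt}.$$

These are the largest weights that a single observation receives in $D_x$ and $D$.

## 3. Sharp Bounds Using Data From Randomized Experiments

### 3.1. A Bound on Tail Probabilities

Let $Y_1,\dots,Y_n$ be independent, with $0\le Y_j\le w_j$ and $w_j>0$. Let $B_1,\dots,B_n$ be independent, with $B_j\in\{0,w_j\}$ and $EB_j=EY_j$. Put

$$S=\sum_jY_j,\qquad K=\sum_jB_j,\qquad m=ES,\qquad m(\theta)=\frac{E(Ke^{\theta K})}{E(e^{\theta K})}.$$

**Tail Theorem:** *There are a universal constant $A$ and, for each integer $H\ge2$, a constant $A(H)$ with the following properties.*

*(a) If all $w_j=1$ and $k\ge m+A$ is an integer, then*

$$\Pr(S\ge k)\le\Pr(K\ge k). \tag{3}$$

*(b) Let the $w_j$ be integers no larger than $H$. Consider the values $v$ for which $\sum_{j:w_j=v}\operatorname{Var}B_j\ge(\operatorname{Var}K)/H$, and suppose that their greatest common divisor is one. Then (3) holds for every integer $k$ with $m+A(H)\le k\le m(H)$.*

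*(c) If all $w_j\le1$ and $k\ge m+A$ is real, then $\Pr(S\ge k)\le\Pr(K\ge k-A)$.*

Part (a) places no other restriction on the number of variables or on their means. Equality holds in (3) when $Y_j=B_j$.

### 3.2. Bounds on Expected Welfare

Let $A_H=A(H^3)$. Call the comparison at $x$ *regular* if $\delta_x=0$ or if one of these conditions holds:

- **(C1)** $N_{x0}=N_{x1}$ and $\delta_x\ge Aw_x$.
- **(C2)** For some integer $H\ge2$, $N_{x1}/N_{x0}$ is a ratio of integers no larger than $H$, the two means lie in $(0,1)$ and have odds ratio in $[1/H,H]$, and $\delta_x\ge A_Hw_x$.

Call the pooled comparison *regular* if $\delta=0$ or if one of these holds:

- **(U1)** The weights $P(x)/N_{xt}$ are all equal and $\delta\ge Aw$.
- **(U2)** For some integer $H\ge2$, these weights are proportional to integers no larger than $H$, all $P(x)\ge1/H$, all $\mu_{xt}\in[1/H,1-1/H]$, and $\delta\ge A_Hw$.

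**Proposition:** *(i) If the comparison at every $x$ is regular, then*

$$\sum_xP(x)M_x-\sum_xP(x)\delta_xe_x(0)\le W(P,Q,\mathrm{CS})\le\sum_xP(x)M_x. \tag{4}$$

*If the pooled comparison is regular, then*

$$M-\delta e(0)\le W(P,Q,\mathrm{US})\le M. \tag{5}$$

*If also all $\mu_{xt}\in(0,1)$, the endpoints of each bound are the infimum and supremum of expected welfare over outcome distributions with these means.*

*(ii) For every design and all means, (4) remains valid after the following change at each $x$ that is not regular: replace $e_x(0)$ by $e_x(Aw_x)$ if $\delta_x\ge Aw_x$, and by one otherwise. Bound (5) extends in the same way, using $e(Aw)$.*

Thus no inequality based on the conditional means can improve on part (i) where its conditions hold and the means are interior. In part (ii), one may always use the corresponding term of (2) if it is smaller. A comparison with $\delta_x<Aw_x$ can cost at most $P(x)Aw_x$.

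The first corollary concerns the ranking of the rules.

**Corollary 1:** *Let the comparison at every $x$ be regular. Then $W(P,Q,\mathrm{CS})>W(P,Q,\mathrm{US})$ if*

$$\sum_xP(x)\delta_xe_x(0)<\sum_xP(x)M_x-M. \tag{6}$$

*If $\delta=0$, all $\mu_{xt}\in(0,1)$, and (6) is strictly reversed, the US rule is superior under some distribution with these means.*

The second gives the exact maximum regret of the CS rule. It imposes no condition on the means.

**Corollary 2:** *Fix positive integers $a,b$. There is an $n_0(a,b)$ such that, if $N_{x1}=an_x$ and $N_{x0}=bn_x$ with all $n_x\ge n_0(a,b)$, then*

$$\sup\Big[\sum_xP(x)M_x-W(P,Q,\mathrm{CS})\Big]=\sum_xP(x)\sup_{0<\mu_{x0},\mu_{x1}<1}\delta_xe_x(0). \tag{7}$$

*The supremum on the left is over all outcome distributions on $[0,1]$.*

*Illustration:* Let $N_{x0}=N_{x1}=n$ and let the means be $.01$ and $.02$. Bound (2) is $\exp(-.0001n)$. A bound that uses only the difference of the means cannot decay much faster, because it must also cover the means $.495$ and $.505$. Chernoff's inequality with separate means gives

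$$e_x(0)\le\Big[\sqrt{\mu_{x0}\mu_{x1}}+\sqrt{(1-\mu_{x0})(1-\mu_{x1})}\Big]^{2n}\le\exp(-.0017n).$$

Keeping the means separate therefore matters a great deal. The Proposition identifies the worst-case probability itself, and not only its rate of decay, once $n\ge100A$. ∎

### 3.3. The Role of the Conditions

One family of distributions shows that (4) needs restrictions. Let $0<\mu_{x1}<\mu_{x0}<1$. Let $y(1)$ equal $\mu_{x1}$ with certainty, and let $y(0)$ take the values $\mu_{x1}$ and $1$. Then

$$p_x=\big[(1-\mu_{x0})/(1-\mu_{x1})\big]^{N_{x0}}.$$

As $\mu_{x0}\downarrow\mu_{x1}$, this probability tends to one and $e_x(0)$ does not. Hence some lower bound on the treatment effect is necessary.

Next take $N_{x1}=2n$, $N_{x0}=n$, and $\mu_{x0}=1/2$, and let $\mu_{x1}\downarrow0$. Then $p_x=2^{-n}(1-\mu_{x1})^{-n}$, whereas $e_x(0)=2^{-n}+O(\mu_{x1}^2)$. So $p_x>e_x(0)$ for small $\mu_{x1}$, however large $n$ is. The odds-ratio condition in (C2) cannot simply be dropped, although balanced designs do not need it.

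## 4. Using the Bounds

For regular comparisons, a planner can find the worst case over all bounded outcomes by making a binary-outcome calculation. Like Manski's bounds, that calculation requires only the design and the conditional means.

Two matters remain open. First, I have not evaluated $A$ or $A_H$, and the proof is not designed to make them small. The Proposition therefore does not by itself certify exactness for a particular small experiment, although Lemma 1 below gives one explicit sufficient condition. Second, the exact worst case for comparisons that are not regular is not determined here.

## Appendix: Proofs

### A.1. The Proposition and Its Corollaries

**Bounds.** A comparison at $x$ is a pooled comparison with one covariate value, so I treat the two together. Suppose that treatment 1 is inferior. The other case is symmetric, because I bound $\Pr(D\ge0)$.

For $k>0$, put $w_{xt}=kP(x)/N_{xt}$. Associate the variable $w_{x1}y_j$ with each subject given treatment 1, and $w_{x0}(1-y_j)$ with each subject given treatment 0. Then

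$$S=k(1+D),\qquad k-m=k\delta,\qquad k=\sum_xw_{x0}N_{x0}.$$

Take $k=1/w$. Part (c) of the Theorem gives part (ii) of the Proposition. Under (C1) or (U1), all $w_{xt}=1$ and $k$ is an integer, so part (a) applies.

Under (C2) or (U2), choose $k$ so that the $w_{xt}$ are integers with greatest common divisor one. They are at most $H$, and $k\ge1/w$ is an integer. I verify the other conditions of part (b), with $H^3$ in place of $H$.

Weighting the binary distribution by $e^{\theta K}$ multiplies the odds of success under treatment 1 by at least $e^\theta$. It divides those under treatment 0 by at least $e^\theta$. Under either condition it follows that $m(\log H)\ge k$.

Sample $(x,t)$ contributes $kw_{xt}P(x)\mu_{xt}(1-\mu_{xt})$ to $\operatorname{Var}K$. Under (C2), the two contributions differ by a factor of at most $H^2$. Under (U2), each is at least $k/(2H^2)$ and their sum is at most $kH/2$. In both cases every sample contributes a share of at least $H^{-3}$, so part (b) applies.

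**Sharpness.** Degenerate distributions attain the upper bounds. For the lower bounds, let outcomes take values in $\{\eta,1\}$ under the inferior treatment and in $\{0,1-\eta\}$ under the superior one, with the prescribed means. This is possible for small $\eta>0$. Let $D^*$ be the difference computed from indicators of the higher values. Then $D=(1-\eta)D^*+\eta$, so the rule errs whenever $D^*\ge0$. The probability of that event tends to $e(0)$ as $\eta\to0$. For the CS rule, make this construction separately at each $x$.

**Corollaries.** Corollary 1 follows from (4) and its sharpness, because $W(P,Q,\mathrm{US})\le M$, with equality when $\delta=0$.

For Corollary 2, let $H=\max(a,b,2)$, and consider a cell with means $\mu<\mu'$. If $\mu'(1-\mu)\ge2\mu(1-\mu')$, both outcome variances are at most $\mu'(1-\mu)\le2\delta_x$. Chebyshev's inequality then gives $\delta_xp_x\le4/n_x$. Otherwise either (C2) holds or $\delta_x<A_H/n_x$. Thus comparisons that are not regular have loss $O(1/n_x)$, and the same bound holds for $\delta_xe_x(0)$.

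By the central limit theorem, the means $1/2\pm n_x^{-1/2}$ give $\delta_xe_x(0)$ of order $n_x^{-1/2}$. For large $n_x$, both suprema in (7) may therefore be restricted to comparisons satisfying (C2), where the Proposition equates them. Q.E.D.

### A.2. Two Lemmas

A variable with $EY_j\in\{0,w_j\}$ is constant and may be removed. I therefore assume that $0<EY_j<w_j$. I also assume that $k\le\sum_jw_j$, since otherwise $\Pr(S\ge k)=0$. Three standard facts are used.

- $Ef(S)\le Ef(K)$ for convex $f$, as one sees by replacing one variable at a time.
- When all $w_j=1$, the probabilities $\Pr(K=\ell)$ form a log-concave sequence. Moreover, $\Pr(K=k-1)\ge\Pr(K=k)$ if $k$ is an integer and $EK\le k-1$ (Darroch, 1964).
- A sum of independent variables with ranges at most $H$ and total variance $s^2$ has a distribution function within $H/s$ of the normal one with the same mean and variance (the Berry–Esseen theorem).

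The first lemma treats steep tails by Lindeberg's replacement method.

**Lemma 1:** *If all $w_j=1$, $k\ge1$ is an integer, and $\Pr(K=k-1)\ge44\Pr(K=k)$, then (3) holds.*

**Proof:** Let $h(s)=(1+s)_+^2$ for $s\le1/2$. Let $h$ fall linearly from $9/4$ to $1$ on $[1/2,1]$, and let $h=1$ thereafter. Then $h(s)\ge1[s\ge0]$, with equality at the integers. For $y\in[0,1]$,

$$(1-y)h(s)+yh(s+1)-h(s+y)\ge y(1-y)\Big\{\tfrac49h(s+1)-\tfrac{13}2\,1[s>-\tfrac12]\Big\}. \tag{A1}$$

There are four cases to check.

- For $s\le-2$, both sides vanish.
- For $-2\le s\le-1$, use $(s+y+1)_+\le(s+2)y$.
- For $-1\le s\le-1/2$, the left side equals $y(1-y)$, and $h\le9/4$.
- For $s>-1/2$, the left side is at least $-\frac{11}2y(1-y)$, because $h(s)+\frac{11}2(s-\frac12)_+$ is convex.

I prove by induction on $n\ge k-1$ that $Eh(S-k)\le\Pr(K\ge k)$. Both sides vanish when $n=k-1$.

For $n\ge k$, fix $j$ and put $\mu=EY_j$. Let $S'$ and $K'$ omit the $j$th terms, and write $T_\ell=\Pr(K'\ge\ell)$. Conditioning on $B_j$ and using log-concavity gives

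$$\Pr(K=k-1)\Pr(K'=k)\le\Pr(K=k)\Pr(K'=k-1).$$

So $K'$ satisfies the hypothesis of the lemma. By log-concavity again, $T_\ell\ge44T_{\ell+1}$ for $\ell\ge k-1$. Hence

$$p':=\Pr(S'>k-\tfrac12)\le2E(K'-k+1)_+\le3T_k.$$

Let $G(y)=Eh(S'+y-k)$ and $\gamma=\frac{13}2p'-\frac49G(1)$. By (A1),

$$Eh(S-k)\le(1-\mu)G(0)+\mu G(1)+\gamma E[Y_j(1-Y_j)].$$

If $\gamma>0$, then $G(1)+\gamma\le\frac{117}8p'\le44T_k\le T_{k-1}$. Also $G(0)\le T_k$ by induction, and $E[Y_j(1-Y_j)]\le\mu$. Hence

$$Eh(S-k)\le(1-\mu)T_k+\mu T_{k-1}=\Pr(K\ge k).$$

If $\gamma\le0$, replacing $Y_j$ by $B_j$ does not lower $Eh(S-k)$.

Thus a violation of the claim would survive each successive replacement. This is impossible, because $Eh(K-k)=\Pr(K\ge k)$. Q.E.D.

The second lemma uses the extremal majorant of the truncated exponential due to Graham and Vaaler (1981). It is a tilted version of the smoothing inequality of Prawitz (1972). For $\theta>0$ and $z=\theta+iu$, define

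$$q(z)=\frac1{1-e^{-z}},\qquad\beta(z)=zq(z),\qquad\omega(u)=\frac{\beta(z)-\beta(\theta)}{2\pi i}.$$

The function $\beta$ is analytic for $|\operatorname{Im}z|<2\pi$ and increasing on the real line.

**Lemma 2:** *Let $V$ be a bounded random variable and $\Phi(z)=Ee^{zV}$. Then*

$$\Pr(V\ge0)\le\frac1\pi\operatorname{Re}\int_0^\pi\Big\{q(z)\Phi(z)+\omega(u)\big[\Phi(z-2\pi i)-\Phi(z)\big]\Big\}\,du, \tag{A2}$$

*with equality if $V$ is integer-valued.*

**Proof:** Let $F(s)=\pi^{-2}\sin^2(\pi s)R(s)$, extended continuously to the integers, where

$$R(s)=\sum_{\ell\ge0}e^{-\theta\ell}\Big[\frac1{(s-\ell)^2}-\frac\theta{s-\ell}\Big]+\frac{\beta(\theta)}s.$$

At the integers, $F(s)=e^{-\theta s}1[s\ge0]$. For $s<0$, expanding $q$ as a geometric series gives

$$R(s)=\int_0^\infty e^{sr}[\beta(\theta+r)-\beta(\theta)]\,dr\ge0.$$

For $-1<s<0$, we have $\int_{\mathbb R}e^{sr}\beta(r)\,dr=\sum_{\ell\in\mathbb Z}(s-\ell)^{-2}=\pi^2/\sin^2\pi s$. Therefore

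$$R(s)-\frac{\pi^2e^{-\theta s}}{\sin^2\pi s}=\frac{\beta(\theta)}s-\int_0^\infty e^{-sr}\beta(\theta-r)\,dr.$$

This identity continues analytically to $s>0$, where its right side is nonnegative because $\beta$ increases. Hence $1[s\ge0]\le e^{\theta s}F(s)$ for all real $s$.

The elementary identities

$$\frac{\sin^2\pi s}{\pi^2s^2}=\frac1\pi\operatorname{Re}\int_0^{2\pi}\Big(1-\frac u{2\pi}\Big)e^{ius}du,\qquad\frac{\sin^2\pi s}{\pi^2s}=\frac1\pi\operatorname{Re}\int_0^{2\pi}\frac{e^{ius}}{2\pi i}du$$

give $F(s)=\pi^{-1}\operatorname{Re}\int_0^{2\pi}f(u)e^{ius}du$, with $f(u)=q(z)-\omega(u)$. Periodicity of $q$ gives $f(2\pi-u)=\overline{\omega(u)}$. Split the integral at $\pi$, multiply by $e^{\theta s}$, and take expectations. Q.E.D.

### A.3. Bounded Tilts and Part (b)

In this section $w_j\le H$ and $k=m(\theta)$, where $0<\theta\le H$. Integrality is not used until Step 3. The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $H$. Define

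$$d=k-m,\quad\sigma^2=\operatorname{Var}K,\quad\Delta_j=E[Y_j(w_j-Y_j)],\quad\Delta=\sum_j\Delta_j=\sigma^2-\operatorname{Var}S.$$

Assume $\Delta>0$, since otherwise $S$ and $K$ have the same distribution. Put

$$\phi_j(z)=Ee^{zY_j},\quad b_j(z)=Ee^{zB_j},\quad\Phi_S(z)=Ee^{z(S-k)},\quad\Phi_K(z)=Ee^{z(K-k)},\quad Z=\Phi_K(\theta).$$

Write $\Pr_\theta$ for Cramér's tilted distribution, which has density $e^{\theta(K-k)}/Z$. Under it the $B_j$ remain independent, and $K$ has mean $k$ and variance $\tau^2=m'(\theta)$.

The function $\kappa_j(y)=E(B_j-y)_+-E(Y_j-y)_+$ is nonnegative and has integral $\Delta_j/2$. Taylor's formula gives

$$b_j(z)-\phi_j(z)=z^2\int_0^{w_j}e^{zy}\kappa_j(y)\,dy. \tag{A3}$$

On the rectangle $-1\le\operatorname{Re}z\le H+1$, $|\operatorname{Im}z|\le1/H$, the functions $b_j$ and $\phi_j$ are bounded and have real parts at least $e^{-H}\cos1$. There $(\log b_j)''=\operatorname{Var}(B_j)e^{zw_j}/b_j^2$. It follows that

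$$m'(r)\asymp\sigma^2\ \ (0\le r\le H),\qquad d\asymp\theta\sigma^2. \tag{A4}$$

In particular, both $\sigma$ and $\theta\sigma^2$ are large when $d$ is large.

On the same rectangle, $\Phi_S=\Phi_Ke^{-\psi}$, where $\psi(z)=z^2\chi(z)$ and

$$\chi(z)=\sum_j\int_0^{w_j}e^{zy}\kappa_j(y)\,dy\int_0^1\frac{dr}{(1-r)\phi_j(z)+rb_j(z)}.$$

Thus $\chi=O(\Delta)$ and $\chi(\theta)\asymp\Delta$. By Cauchy's estimates, the first three derivatives of $\chi$ and $\psi$ are $O(\Delta)$ at $z=\theta+iu$, $|u|\le1/(2H)$. Also $\psi(\theta)\asymp\theta^2\Delta$ and $\psi'(\theta)=O(\theta\Delta)$.

The argument compares $\Delta$ with $\varepsilon\sigma^2$. The constant $\varepsilon=\varepsilon(H)\le1/2$ is chosen small enough for Steps 2–4. Step 1 works for any fixed $\varepsilon$.

**Step 1: If $\Delta>\varepsilon\sigma^2$ and $d$ is large, then (3) holds.**

Fix a sufficiently large constant $L$. When $\theta\sigma\ge L$, the Berry–Esseen theorem gives

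$$\Pr(K\ge k)\ge Ze^{-L}\,{\Pr}_\theta(0\le K-k\le L/\theta)\ge cZ/(\theta\sigma).$$

On the other hand, $\Pr(S\ge k)\le\Phi_S(\theta)\le Z\exp(-c\varepsilon\theta^2\sigma^2)$. So (3) holds whenever $\theta\sigma$ exceeds some constant $L'$.

If $\theta\sigma\le L'$, then $d/\sigma$ is bounded, and Berry–Esseen gives $\Pr(K\ge k)\ge c$ for large $d$. Let $s^2=\operatorname{Var}S$. Chebyshev's inequality proves (3) unless $d/s$ is also bounded. In that case, apply Berry–Esseen to both sums and use $s^2\le(1-\varepsilon)\sigma^2$:

$$\Pr(K\ge k)-\Pr(S\ge k)\ge c\Big(\frac ds-\frac d\sigma\Big)-\frac{2H}s\ge\frac{c\varepsilon d/2-2H}s>0.$$

From now on, $\Delta\le\varepsilon\sigma^2$.

**Step 2: Low frequencies favor the Bernoulli sum.**

For a small constant $u_0\le1/(2H)$, define

$$J_r=\frac1{2\pi}\int_{-u_0}^{u_0}q(z)\Phi_K(z)e^{-r\psi(z)}du,\qquad0\le r\le1.$$

I show that, for large $d$,

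$$J_0-J_1\ge\frac{cZ\theta\Delta}{\sigma(1+\theta^2\Delta)}. \tag{A5}$$

Let $\Lambda=\log\Phi_K-r\psi$. Then $\alpha:=\Lambda'(\theta)=-r\psi'(\theta)=O(r\theta\Delta)$. For small $\varepsilon$, we have $v:=\Lambda''(\theta)\asymp\sigma^2$. Since $\Lambda'''=O(\sigma^2)$, we can fix $u_0$ so that, for $|u|\le u_0$,

$$e^{\Lambda(z)-\Lambda(\theta)}=e^{i\alpha u-vu^2/2}+O\big(\sigma^2|u|^3e^{-c\sigma^2u^2}\big),\qquad|e^{\Lambda(z)-\Lambda(\theta)}|\le e^{-c\sigma^2u^2}. \tag{A6}$$

Later reductions of $\varepsilon$ do not affect this choice.

Put $g=q\psi=z\beta\chi$. Then $g(\theta)\asymp\theta\Delta$, $g'(\theta)=O(\Delta)$, and $g(z)=g(\theta)+iug'(\theta)+O(\Delta u^2)$. Evaluating the Gaussian integrals gives

$$-\frac{dJ_r}{dr}=Ze^{-r\psi(\theta)}\left\{\Big[g(\theta)-\frac{\alpha g'(\theta)}v\Big]\frac{e^{-\alpha^2/(2v)}}{\sqrt{2\pi v}}+O\Big(\frac{\theta\Delta}{\sigma^2}+\frac\Delta{\sigma^3}\Big)\right\}.$$

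Here $|\alpha g'(\theta)/v|\le C\varepsilon\theta\Delta\le g(\theta)/2$ for small $\varepsilon$, and $\alpha^2/v\le Cr\theta^2\Delta$. For each fixed $b>0$, we have $\int_0^1e^{-br\theta^2\Delta}dr\asymp(1+\theta^2\Delta)^{-1}$. Integration over $r$ therefore gives

$$J_0-J_1\ge\frac{Z\theta\Delta}{\sigma(1+\theta^2\Delta)}\Big[c-\frac C\sigma-\frac C{\theta\sigma^2}\Big],$$

which proves (A5).

**Step 3: Middle frequencies are negligible.**

Now impose the hypotheses of part (b). The functions $b_j$ and $\Phi_K$ have period $2\pi i$. Let $u_0\le u\le\pi$ and $z'\in\{z,z-2\pi i\}$. Direct calculation gives $|b_j(z')|/b_j(\theta)\le1-c\operatorname{Var}(B_j)\sin^2(w_ju/2)$. By (A3), both $|b_j(z')|$ and $|\phi_j(z')|$ are then at most

$$b_j(\theta)\exp\big[-c\operatorname{Var}(B_j)\sin^2(w_ju/2)+C\Delta_j\big].$$

The condition on the greatest common divisor implies that $\sum_j\operatorname{Var}(B_j)\sin^2(w_ju/2)\ge c\sigma^2$ on $[u_0,\pi]$. Telescoping the products gives, for small $\varepsilon$,

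$$|\Phi_S(z')-\Phi_K(z')|\le CZ\Delta e^{-c\sigma^2}. \tag{A7}$$

**Step 4: Frequencies near $2\pi$ cannot offset (A5).**

I show that

$$I:=\operatorname{Re}\int_0^{u_0}\omega(u)\big[\Phi_S(z-2\pi i)-\Phi_S(z)\big]du\le\frac{CZ\min(\Delta,\sigma)}{\sigma^3}. \tag{A8}$$

First, couple the variables so that $E(B_j\mid Y_j)=Y_j$. Then $E|B_j-Y_j|=2\Delta_j/w_j\le2\Delta_j$. For an independent copy $Y_j'$, Markov's inequality gives

$$\Pr\big(|Y_j-Y_j'|\ge w_j-\tfrac14\big)\ge2\operatorname{Var}(B_j)/H^2-32\Delta_j.$$

On this event, write $|Y_j-Y_j'|=w_j-y$ with $0\le y\le1/4$. Then

$$\cos[(2\pi-u)(Y_j-Y_j')]=\cos[2\pi y+u(w_j-y)]\le1-cu^2.$$

The ratio $|\phi_j(z-2\pi i)|^2/\phi_j(\theta)^2$ is the expectation of this cosine under the density proportional to $e^{\theta(Y_j+Y_j')}$. That density is bounded below. Multiplying over $j$ gives $|\Phi_S(z-2\pi i)|\le Ze^{-c\sigma^2u^2}$ for small $\varepsilon$. By (A6), the same bound holds for $|\Phi_S(z)|$. Since $\omega(u)=O(u)$, we obtain $I\le CZ/\sigma^2$. This proves (A8) when $\Delta\ge\sigma$.

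Now suppose $\Delta<\sigma$. Put $\rho_j=\phi_j/b_j$ and $\rho=\prod_j\rho_j$. By (A3), $\rho_j-1$ and $\rho_j'$ are $O(\Delta_j)$ at $z$ and $z-2\pi i$ for $0\le u\le u_0$. Moreover,

$$|\rho_j(\theta-2\pi i)|\le\rho_j(\theta)\le1.$$

Hence $\xi=\rho(\theta-2\pi i)-\rho(\theta)$ satisfies $\operatorname{Re}\xi\le0$ and $\xi=O(\Delta)$. Telescoping gives

$$\rho(z-2\pi i)-\rho(z)=\xi+O(\Delta ue^{C\Delta u}).$$

By (A6) with $r=0$,

$$\frac{\omega(u)\Phi_K(z)}Z=\frac{\beta'(\theta)}{2\pi}ue^{-\tau^2u^2/2}+O\big((u^2+\sigma^2u^4)e^{-c\sigma^2u^2}\big).$$

Multiply the last two displays. The product of the leading terms has nonpositive real part. The other terms integrate to $O(\Delta/\sigma^3)$, because $\Delta<\sigma$. This proves (A8).

**Conclusion of part (b).** Apply Lemma 2 to $S-k$, and with equality to $K-k$. The functions $q$ and $\omega$ are bounded on $[u_0,\pi]$. So (A5), (A7), and (A8) give

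$$\frac{\Pr(S\ge k)-\Pr(K\ge k)}Z\le-\frac{c\theta\Delta}{\sigma(1+\theta^2\Delta)}+\frac{C\min(\Delta,\sigma)}{\sigma^3}+C\Delta e^{-c\sigma^2}.$$

The ratio of the positive terms to the size of the negative one is

$$O\Big(\frac1{\theta\sigma^2}+\frac\theta\sigma+\sigma^5e^{-c\sigma^2}\Big).$$

By (A4), this is less than one once $d$ exceeds a constant $A(H)$. Q.E.D.

### A.4. Parts (a) and (c)

**Part (a).** Suppose that $m(\log44)\le k-1$. Darroch's theorem, applied to the distribution tilted by $\log44$, gives $\Pr(K=k-1)\ge44\Pr(K=k)$. Lemma 1 applies.

Otherwise $m(\log44)-m>A-1$. Since $m'(r)\asymp\sigma^2$ on $[0,5]$, taking $A$ large ensures that $m(5)-m(\log44)\ge1$. Thus $k\le m(5)$, and part (b) applies with $H=5$.

**Part (c).** All constants here are universal. First suppose that $m(1)\le k-L$, where $L$ is chosen below. Then $k-L=m(\theta)$ for some $\theta\ge1$. Let $\tau^2=m'(\theta)$ and $Z'=Ee^{\theta(K-k+L)}$.

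Under this tilt, Berry–Esseen shows that every unit interval has probability at most $C/(1+\tau)$. There is also a universal $\ell$ such that the event $|K-k+L|\le\ell$ has probability at least $c/(1+\tau)$. To see this, use Chebyshev's inequality when $\tau\le\ell/2$ and Berry–Esseen otherwise. Undoing the tilt gives

$$\Pr(S\ge k)\le E(K-k+1)_+\le\frac{CZ'e^{-\theta(L-1)}}{1+\tau},\qquad\Pr(K\ge k-L-\ell)\ge\frac{cZ'e^{-\theta\ell}}{1+\tau}.$$

Since $\theta\ge1$, a universal choice of $L$ makes the first bound smaller than the second. This settles the case, provided that $A\ge L+\ell$.

Now suppose that $m(1)>k-L$. As in part (a), a large $A$ ensures that $k=m(\theta)$ with $0<\theta\le2$. Use the notation of Section A.3 with $H=2$. By Step 1, we may assume that $\Delta\le\varepsilon\sigma^2$.

For $|y|\le1$ and $0\le u\le\pi$, we have $\cos[(2\pi-u)y]\le\cos(uy)\le1-cu^2y^2$. Applying this to $Y_j-Y_j'$ bounds both $|\Phi_S(z)|$ and $|\Phi_S(z-2\pi i)|$ by $Ze^{-c\sigma^2u^2}$. Lemma 2 and (A5) therefore give

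$$\Pr(S\ge k)\le J_1+CZ/\sigma^2\le J_0+CZ/\sigma^2.$$

Let $G$ be normal with mean zero and variance $\tau^2$. Since $q(z)=1/z+O(1)$, (A6) gives

$$\frac{J_0}Z=\frac1{2\pi}\int_{\mathbb R}\frac{e^{-\tau^2u^2/2}}{\theta+iu}\,du+O(1/\sigma)=E\big(e^{-\theta G}1[G\ge0]\big)+O(1/\sigma).$$

The function $e^{-\theta s}1[s\ge0]$ has total variation two. Berry–Esseen under $\Pr_\theta$ thus shows that the last expectation equals $\Pr(K\ge k)/Z+O(1/\sigma)$. Hence

$$\Pr(S\ge k)\le\Pr(K\ge k)+CZ/\sigma.$$

Finally, for $L_1\le\sigma$, Berry–Esseen gives

$$\Pr(k-L_1\le K<k)\ge Z\,{\Pr}_\theta(-L_1\le K-k<0)\ge Z(cL_1-C)/\sigma.$$

Fix $L_1$ large enough to absorb the preceding error term. Then take $A\ge L_1$ large enough that $d\ge A$ forces $\sigma\ge L_1$. It follows that $\Pr(S\ge k)\le\Pr(K\ge k-A)$. Q.E.D.
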